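\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\iv}[1]{[\![#1]\!]}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{statement}{Statement}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}

\title{\sc On Partial Optimality at Fixed Points\\ of Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shekhovtsov and Hlav\'a\v c proved that labels eliminated by Kovtun's auxiliary submodular problems are absent from every optimal solution of the LP relaxation. Message passing algorithms, such as max-sum diffusion and TRW-S, do not solve this relaxation: they stop at arc consistent points, which can be suboptimal. We determine when optimality can be replaced with arc consistency.
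Every arc consistent point obeys the constraints of Kovtun's one-vs-all method if there are at most three labels, or if the pairwise terms belong to a class that contains all Potts, truncated convex and submodular terms. The method then changes neither the bounds nor the sets of labels that occur at such points. We give a necessary and sufficient condition on the costs between untested labels for this to hold, and show that our class is maximal.
For the multi-label roof dual (MQPBO) we prove the same conclusion for all energies and all orderings of labels. For general LP-autarkies it is false, already in the Potts model.
\end{abstract}

\noindent{\bf Keywords:} energy minimization, partial optimality, persistency, autarky, LP relaxation, message passing, arc consistency, roof duality.

\section{Introduction}

\subsection{Energy Minimization}
We study the minimization of an energy
\begin{equation}
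f(x)=f_0+\sum_{s\in\V}f_s(x_s)+\sum_{st\in\E}f_{st}(x_{st})
\end{equation}
with real costs on a simple graph $(\V,\E)$. Here $x_{st}=(x_s,x_t)$, and we put $f_{ts}(j,i)=f_{st}(i,j)$. The label $x_s$ ranges over a finite linearly ordered set $\Ls_s$. These sets may differ in size, but in each of them we write $0$ for the lowest label and $L$ for the highest. The component-wise minimum and maximum are denoted by $\wedge$ and $\vee$, and $\iv{\cdot}$ is the Iverson bracket.

An energy $g$ is \emph{submodular} if on every edge
\begin{equation}\label{sub}
g_{st}(a,b)+g_{st}(i,j)\le g_{st}(a,j)+g_{st}(i,b)\qquad(a\le i,\ b\le j).
\end{equation}
Such an energy has a lowest minimizer $y$, computable by {\sc maxflow}, and
\begin{equation}\label{strict}
g(x)-g(x\vee y)\ \ge\ g(x\wedge y)-g(y)\ >\ 0\qquad\text{unless }x\ge y.
\end{equation}

\subsection{Autarkies}
Two labelings $y\le y'$ define the map $p(x)=(x\vee y)\wedge y'$. The pair $(y,y')$ is an \emph{autarky} if $f(p(x))\le f(x)$ for all $x$. It is \emph{strong} if the inequality is strict whenever $p(x)\ne x$ \cite{BHT06,SH11}. An autarky lets us pass to the \emph{restricted problem}, in which node $s$ has only the labels of the interval $[y_s,y'_s]$.

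\subsection{LP Relaxation}
A \emph{relaxed labeling} $\mu$ consists of probability distributions $\mu_s$ on $\Ls_s$ and $\mu_{st}$ on $\Ls_s\times\Ls_t$, where $\mu_{st}$ has marginals $\mu_s$ and $\mu_t$. The LP relaxation minimizes the expected cost $\langle f,\mu\rangle$. Let $p\mu$ consist of the images of these distributions under $p$. The pair $(y,y')$ is an \emph{LP-autarky} if $\langle f,p\mu\rangle\le\langle f,\mu\rangle$ for all $\mu$, and a strong one if the inequality is strict whenever $p\mu\ne\mu$.

The main result of \cite{SH11} is that Kovtun's methods \cite{Kovtun03,Kovtun04} produce strong LP-autarkies. All optimal relaxed labelings therefore obey Kovtun's constraints, and the constraints cannot tighten the relaxation. Shekhovtsov extended this to general node-wise maps, covering dead-end elimination and the MQPBO method of \cite{Kohli08}, and to higher-order energies \cite{Sh14,Sh16}. The best map of a suitable class can be computed in polynomial time \cite{Sh14,SSS18}. All these comparison theorems concern \emph{optimal} solutions of the relaxation.

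\subsection{Fixed Points of Message Passing}
Messages $\vp_{st}\colon\Ls_s\to\Real$, one for each node $s$ and each neighbor $t$, define the \emph{reparametrization}
\begin{equation}
f^\vp_s(i)=f_s(i)+\sum_t\vp_{st}(i),\qquad
f^\vp_{st}(i,j)=f_{st}(i,j)-\vp_{st}(i)-\vp_{ts}(j).
\end{equation}
It preserves the energy of every labeling. The dual of the relaxation maximizes the lower bound
\[
\LB(\vp)=f_0+\sum_s\min f^\vp_s+\sum_{st}\min f^\vp_{st}.
\]

\begin{definition}
Let $\eps\ge0$, and let $O=(O_s\mid s\in\V)$ with $\emptyset\ne O_s\subseteq\Ls_s$. The pair $(\vp,O)$ is \emph{$\eps$-consistent} if for all $s$ and all $i\in O_s$:
\begin{itemize}
\item $f^\vp_s(i)\le\min f^\vp_s+\eps$;
\item every neighbor $t$ has a label $j\in O_t$, called a \emph{support} of $i$, with $f^\vp_{st}(i,j)\le\min f^\vp_{st}+\eps$.
\end{itemize}
For $\eps=0$ we call the pair \emph{(arc) consistent}.
\end{definition}

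Arc consistency is the stopping condition shared by max-sum diffusion \cite{Werner07}, virtual arc consistency \cite{Cooper10} and TRW-S, where it takes the form of weak tree agreement \cite{Kolmogorov06,KS12}. For instance, a fixed point of diffusion satisfies $f^\vp_s(i)=\min_jf^\vp_{st}(i,j)$ for all $s,t,i$, and is consistent with $O_s=\arg\min f^\vp_s$.

By complementary slackness, an optimal $\vp$ and the sets $O_s=\{i\mid\mu_s(i)>0\}$ of an optimal $\mu$ form a consistent pair. Conversely, consistency implies optimality of $\vp$ for two labels \cite{KW05} and for submodular energies \cite{SF00,Werner07}. With three labels it does not \cite{Kolmogorov06,Werner07}. The theorems of \cite{SH11,Sh14} thus leave open whether message passing can get stuck on labels that a partial optimality method would have removed.

\subsection{Contribution}
We replace LP optimality with arc consistency. Theorem~\ref{T1} does this for auxiliary submodular problems, and Corollary~\ref{C1} applies it to the one-vs-all method with the standard interaction terms. Some hypothesis is unavoidable here: the unrestricted statement is false for both of Kovtun's methods (Section~\ref{examples}). For the one-vs-all method, Theorem~\ref{T2} gives the exact condition. Theorem~\ref{T3} treats MQPBO and needs no hypothesis on the energy.

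\section{Auxiliary Submodular Problems}
We recall the construction of \cite{Kovtun03,Kovtun04} in the form used in \cite{SH11,Sh14}. The energy is split as $f=g+h$, term by term. The part $g$ is submodular. For some sets $K_s\subseteq\Ls_s$, the part $h$ satisfies
\begin{equation}\label{K}
h_s(i\vee k)\le h_s(i),\qquad h_{st}(i\vee k,\,j\vee l)\le h_{st}(i,j)
\end{equation}
for all labels $i,j$ and all $k\in K_s$, $l\in K_t$. Let $y$ be the lowest minimizer of $g$. If $y_s\in K_s$ for all $s$, then $(y,L)$ is a strong LP-autarky for $f$ \cite[Section 3.4]{SH11}. There are two ways to arrange this.

\begin{algorithm}[Sequential method \cite{Kovtun04}]\label{A1}
Begin with empty sets $K_s$. Choose a splitting as above and compute $y$. Stop if $y_s\in K_s$ for all $s$. Otherwise add each $y_s$ to $K_s$ and repeat.
\end{algorithm}

\begin{algorithm}[One-vs-all method \cite{Kovtun03}]\label{A2}
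In each node choose a \emph{tested label} and make it the highest label $L$. Put $K_s=\{0,L\}$, $g_s(L)=f_s(L)$, and $g_s(i)=\min_{k\ne L}f_s(k)$ for $i\ne L$. Choose submodular terms $g_{st}(i,j)$ that depend only on $\iv{i=L}$ and $\iv{j=L}$ and for which \eqref{K} holds. Compute $y$.
\end{algorithm}

In Algorithm~\ref{A2} the energy $g$ does not distinguish the untested labels. Hence $y_s\in\{0,L\}$, and the order of the untested labels does not matter. The version in \cite{SH11} keeps $g_s=f_s$ and places the cheapest untested label at $0$, which fixes the same nodes. Our positive results hold for every permitted choice of the terms $g_{st}$.

\section{AC-autarkies}
We now single out the LP-autarkies that are respected by all arc consistent points, and prove a sufficient condition for Kovtun's autarkies to be among them.

\subsection{Definition and Properties}
\begin{definition}
An LP-autarky $(y,y')$ is an \emph{AC-autarky} if every consistent pair $(\vp,O)$ satisfies $O_s\subseteq[y_s,y'_s]$ for all $s$.
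\end{definition}

\begin{statement}\label{S1}
Let $(y,y')$ be an AC-autarky.
\begin{enumerate}
\item[\rm(a)] Every optimal relaxed labeling vanishes outside the intervals $[y_s,y'_s]$.
\item[\rm(b)] The set of values $(\LB(\vp),O)$ over consistent pairs $(\vp,O)$ is the same for the original and the restricted problem.
\item[\rm(c)] From any initial messages, all but finitely many iterates of max-sum diffusion satisfy $\arg\min f^\vp_s\subseteq[y_s,y'_s]$ for all $s$.
\item[\rm(d)] If the nodes with $y_s<y'_s$ induce a forest, then every consistent pair has $\LB(\vp)=\min_xf(x)$.
\end{enumerate}
\end{statement}
\begin{proof}
(a) follows from complementary slackness.

(b) A consistent pair attains all minima within the sets $O_s$. It therefore remains consistent, with the same bound, after the restriction. For the converse we use \cite[Theorem 1]{Sh14}: if $p$ is a node-wise idempotent map with $\langle f,p\mu\rangle\le\langle f,\mu\rangle$ for all $\mu$, then there are messages $\psi$ such that, for all labels,
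\[
f^\psi_s(p_s(i))\le f^\psi_s(i),\qquad f^\psi_{st}(p_s(i),p_t(j))\le f^\psi_{st}(i,j).
\]
Given a consistent pair $(\vp,O)$ of the restricted problem, extend $\vp$ to all labels by
\[
\vp_{st}(i)=\psi_{st}(i)+\vp_{st}(p_s(i))-\psi_{st}(p_s(i)).
\]
The difference $\vp-\psi$ takes the same value at $i$ and $p_s(i)$, so $f^\vp$ satisfies the same inequalities as $f^\psi$. Thus the restored labels change none of the minima.

(c) Diffusion converges to a fixed point \cite[Theorem 3.3]{VW24}. There every label outside $[y_s,y'_s]$ costs strictly more than the minimum, and this remains true in a neighborhood.

(d) In each tree of the forest pick a root $s$ and a label in $O_s$, and propagate it along supports. In the other nodes $O_s=\{y_s\}$, and $y_s$ supports all labels of the neighboring sets. The resulting labeling minimizes every term of $f^\vp$.
\end{proof}

Part (a) is the conclusion obtained in \cite{SH11}. Part (b) is its counterpart for message passing: the restriction removes no suboptimal bound and creates no new one.

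\subsection{Sufficient Condition}
As in the proof that arc consistency solves submodular problems \cite{SF00,Werner07}, we look at the lowest label of each set $O_s$.

\begin{theorem}\label{T1}
Let $f=g+h$, where $g$ is submodular with lowest minimizer $y$. Let $h$ satisfy \eqref{K} with $\{0,y_s\}\subseteq K_s$ for all $s$, and let on every edge
\begin{equation}\label{four}
h_{st}(y_{st})+h_{st}(i,j)\le h_{st}(a,j)+h_{st}(i,b)\qquad(a<i<y_s,\ b<j<y_t).
\end{equation}
Then $(y,L)$ is an AC-autarky for $f$. More generally, if $(\vp,O)$ is $\eps$-consistent and $x_s=\min O_s$, then
\begin{equation}\label{epsbound}
g(x)-g(x\vee y)\le\eps\,(|\V|+2|\E|).
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{strict} it suffices to prove \eqref{epsbound}. Put $z=x\vee y$, $U=\{s\mid x_s<y_s\}$ and
\[
\delta_{st}=\vp_{st}(z_s)-\vp_{st}(x_s),
\]
so that $\delta_{st}=0$ for $s\notin U$. From $f^\vp_s(x_s)\le f^\vp_s(z_s)+\eps$ and \eqref{K} we get
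\begin{equation}\label{node}
g_s(x_s)-g_s(z_s)\le\sum_t\delta_{st}+\eps .
\end{equation}
We will show that on every edge
\begin{equation}\label{edge}
\delta_{st}+\delta_{ts}\le g_{st}(z_{st})-g_{st}(x_{st})+2\eps .
\end{equation}
The sum of all inequalities \eqref{node} and \eqref{edge} is \eqref{epsbound}.

Write $x_{st}=(a,b)$. Let $j\in O_t$ be a support of $a$, and let $i\in O_s$ be a support of $b$. Then $i\ge a$ and $j\ge b$. Suppose $s\in U$. Since $f^\vp_{st}(a,j)\le f^\vp_{st}(y_s,j)+\eps$, we have for every $l\le j$
\begin{equation}\label{ds}
\begin{split}
\delta_{st}-\eps&\le f_{st}(y_s,j)-f_{st}(a,j)\\
&\le g_{st}(y_s,j)-g_{st}(a,j)\le g_{st}(y_s,l)-g_{st}(a,l).
\end{split}
\end{equation}
The second step is \eqref{K} for $y_s\in K_s$ and $0\in K_t$, and the third is \eqref{sub}. In the same way, if $t\in U$, then for every $k\le i$
\begin{equation}\label{dt}
\delta_{ts}-\eps\le g_{st}(k,y_t)-g_{st}(k,b).
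\end{equation}

If neither endpoint is in $U$, then \eqref{edge} is trivial. If exactly one is, use \eqref{ds} with $l=b$ or \eqref{dt} with $k=a$. Now let both be in $U$. If $j\ge y_t$, add \eqref{ds} with $l=y_t$ and \eqref{dt} with $k=a$. If $i\ge y_s$, add \eqref{ds} with $l=b$ and \eqref{dt} with $k=y_s$.

There remains the case $i<y_s$, $j<y_t$. Here the inequality in \eqref{four} holds also if $a=i$ or $b=j$, since it then reads $h_{st}(y_{st})\le h_{st}(a,b)$, which is part of \eqref{K}. By the choice of supports,
\[
f^\vp_{st}(a,j)+f^\vp_{st}(i,b)\le f^\vp_{st}(y_{st})+f^\vp_{st}(i,j)+2\eps .
\]
The messages $\vp_{st}(i)$ and $\vp_{ts}(j)$ cancel. Using \eqref{four} and then \eqref{sub}, we obtain
\begin{align*}
\delta_{st}+\delta_{ts}-2\eps
&\le f_{st}(y_{st})+f_{st}(i,j)-f_{st}(a,j)-f_{st}(i,b)\\
&\le g_{st}(y_{st})+g_{st}(i,j)-g_{st}(a,j)-g_{st}(i,b)\\
&\le g_{st}(y_{st})-g_{st}(a,b).\qedhere
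\end{align*}
\end{proof}

If $g$ is integer valued, then \eqref{strict} and \eqref{epsbound} show that $\eps$-consistency with $\eps<1/(|\V|+2|\E|)$ already forces $O_s\subseteq[y_s,L]$.

\subsection{Implications for Algorithms \ref{A1}, \ref{A2}}
\begin{definition}
A function $\gamma$ of two ordered labels is \emph{locally subadditive} if for all $a<i$ and $b<j$
\begin{equation}\label{lsa}
\gamma(i,j)+\min\{\gamma(a,b),\gamma(a,j),\gamma(i,b)\}\le\gamma(a,j)+\gamma(i,b).
\end{equation}
\end{definition}

Equivalently, every $2\times2$ submatrix is submodular or satisfies
\begin{equation}\label{maxcl}
\gamma(i,j)\le\max\{\gamma(a,j),\gamma(i,b)\}.
\end{equation}
The latter is a valued form of the max-closed constraints of \cite{JC95}. The property survives the deletion of labels. The following functions have it.
\begin{itemize}
\item Every submodular function $\gamma$.
\item Its truncation $\min\{\gamma,T\}$. If the truncated value at $(a,j)$ or $(i,b)$ is $T$, then \eqref{maxcl} holds. Otherwise the truncation can only lower the left side of \eqref{sub}.
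\item Every function $\rho(i-j)$ with $\rho$ first non-increasing and then non-decreasing. Here \eqref{maxcl} follows from $a-j<i-j<i-b$. This includes the Potts, truncated linear and truncated quadratic terms, and every non-decreasing function of $|i-j|$.
\end{itemize}

\begin{corollary}\label{C1}
Let all pairwise terms of $f$ be locally subadditive for some orderings of the sets $\Ls_s$. The graph and the unary terms are arbitrary. Then Algorithm~\ref{A2} returns an AC-autarky for every choice of tested labels.
\end{corollary}
\begin{proof}
Keep the given order on the untested labels. Condition \eqref{four} is empty unless $y_{st}=(L,L)$. On pairs of untested labels $h_{st}$ differs from $f_{st}$ by a constant, so it satisfies \eqref{lsa} there. By \eqref{K}, $h_{st}(L,L)$ is at most the minimum appearing in \eqref{lsa}. This gives \eqref{four}.
\end{proof}

For an arbitrary energy both algorithms can be adjusted so that Theorem~\ref{T1} applies, possibly with fewer labels eliminated. In Algorithm~\ref{A2}, decrease the common value of $g_{st}$ on pairs of untested labels until \eqref{four} holds. This preserves \eqref{sub} and \eqref{K}. In Algorithm~\ref{A1}, begin with $K_s=\{0\}$ and impose the linear inequalities \eqref{four} for all $y_{st}\in K_s\times K_t$. The system remains feasible, since $g_{st}(i,j)=M(i+j)$ solves it for large $M$.

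\subsection{Counterexamples}\label{examples}
Theorem~\ref{T1} adds two assumptions to those of \cite{SH11}, namely $0\in K_s$ and \eqref{four}. Neither can be omitted.

\begin{example}[A Potts model]\label{E1}
Take labels $0,1,2$ and the complete bipartite graph with nodes $s_\sigma$, $\sigma=\pm1$, and $t_r$, $r=0,1,2$. All pairwise terms are $2\iv{i\ne j}$. The unary terms are $0$ at $s_\sigma$ and $\lambda_r\iv{j=r}$ at $t_r$, where $(\lambda_0,\lambda_1,\lambda_2)=(4,4,3)$. With addition modulo $3$, put
\[
\vp_{s_\sigma t_r}(i)=-2\iv{i=r+\sigma},\qquad \vp_{t_rs_\sigma}(j)=2\iv{j=r+\sigma}.
\]
Each $f^\vp_{s_\sigma t_r}$ is non-negative and vanishes for $i=j$ and for $j=r+\sigma$. Further, $f^\vp_{s_\sigma}\equiv-2$, and $f^\vp_{t_r}$ attains its minimum $2$ at both labels $j\ne r$. So $\vp$ is consistent with $O_{s_\sigma}=\{0,1,2\}$ and $O_{t_r}=\{j\mid j\ne r\}$, and $\LB(\vp)=2$.

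Now let $\rho_0=(2,0,\frac18)$, $\rho_1=(0,2,\frac18)$, $\rho_2=(0,0,\frac{13}8)$. Let $g$ have the unary terms of $f$ and the pairwise terms $g_{s_\sigma t_r}(i,j)=\rho_r(i)-\rho_r(j)$. Then $g$ is submodular and
\begin{equation}\label{gex}
g(x)=\sum_\sigma\Big(2-\tfrac18\iv{x_{s_\sigma}=2}\Big)-\sum_r\tfrac14\iv{x_{t_r}=2}.
\end{equation}
Its only minimizer is $y\equiv2$. The terms $h_{st}$ are non-negative and vanish on the diagonal. Hence \eqref{four} holds, and so does \eqref{K} with $K_s=\{2\}$.

Algorithm~\ref{A1} may therefore return the strong LP-autarky $(y,L)$, after which the bound is $f(y)=3$. The consistent pair above has bound $2$, and $O_{t_2}$ does not even contain the optimal label.
\end{example}

\begin{example}[One-vs-all with four labels]\label{E2}
Rewrite the energy of Example~\ref{E1} with pairwise terms $h_{st}$ and with the summands of \eqref{gex} as unary terms. This is a reparametrization, so suitable messages turn it into the same $f^\vp$. Add a label $L=3$ with unary costs $\min f^\vp_s+\frac1{10}$. Let the pair $(L,L)$ cost $0$, and let a pair with exactly one $L$ cost $M$. With zero messages at $L$ and large $M$, the sets $O_s$ remain consistent with bound $2$.

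Apply Algorithm~\ref{A2} with $g_{st}(0,0)=g_{st}(L,L)=0$ and $g_{st}(0,L)=g_{st}(L,0)=M$. The labeling $x\equiv L$ has $g(x)=5/2$, labelings without $L$ have $g(x)=3$, and all others pay $M$. The method fixes every node to $L$ and raises the bound to $5/2$.
\end{example}

\section{Selection Rules}
In this section we find exactly which assumptions on the costs between untested labels make Algorithm~\ref{A2} return AC-autarkies. The criterion is a weighted relative of the set functions that characterize arc consistency for crisp constraints \cite{DP99}. Obtaining an instance from a duality argument follows the pattern of \cite{TZ12}.

\subsection{Characterization}
Let $D$ be a finite non-empty set with $L\notin D$, and let $\Gamma$ be a non-empty set of functions $D\times D\to\Real$. For $A,B\subseteq D$, a \emph{$\Gamma$-matrix} on $A\times B$ is the restriction of a function $w\gamma+c$ with $\gamma\in\Gamma$, $w\ge0$, $c\in\Real$. An energy is \emph{over $\Gamma$} if $\Ls_s=D_s\cup\{L\}$ with $D_s\subseteq D$, and each $f_{st}$ is a $\Gamma$-matrix on $D_s\times D_t$. Unary terms and costs involving the tested label $L$ are arbitrary.

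\begin{definition}
A \emph{test} consists of non-empty sets $A,B\subseteq D$, a non-negative $\Gamma$-matrix $q$ on $A\times B$, and vectors $u\in\Real^A$, $v\in\Real^B$ such that
\begin{itemize}
\item $u_i+v_j\le q(i,j)$ for all $i,j$;
\item every row and every column of the matrix $(u_i+v_j)$ is non-negative or has an entry with $u_i+v_j=q(i,j)$.
\end{itemize}
A \emph{selection rule} $\pi$ assigns to each non-empty $A\subseteq D$ a probability distribution $\pi_A$ on $A$. It is \emph{admissible} if $\langle\pi_A,u\rangle+\langle\pi_B,v\rangle\ge0$ for every test.
\end{definition}

\begin{theorem}\label{T2}
Algorithm~\ref{A2} with tested label $L$ returns only AC-autarkies on energies over $\Gamma$ if and only if $\Gamma$ has an admissible selection rule.
\end{theorem}
\begin{proof}
In the arguments of $g$ we write $0$ for any untested label.

\emph{Sufficiency.} Let $\pi$ be admissible and let $(\vp,O)$ be consistent. Put $A_s=O_s\setminus\{L\}$. Let $x_s=0$ if $A_s\ne\emptyset$, and $x_s=L$ otherwise. Let $z=x\vee y$ and $U=\{s\mid x_s<y_s\}$. For $s\in U$ define
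\[
\delta_{st}(i)=\vp_{st}(L)-\vp_{st}(i)\quad(i\in A_s),\qquad
\delta_{st}=\sum_{i\in A_s}\pi_{A_s}(i)\,\delta_{st}(i),
\]
and for $s\notin U$ put $\delta_{st}=0$. As in Theorem~\ref{T1}, it is enough to verify \eqref{node} and \eqref{edge} with $\eps=0$. For $s\in U$, inequality \eqref{node} follows from \eqref{K} by averaging $f^\vp_s(i)\le f^\vp_s(L)$ over $i\in A_s$. For $s\notin U$ it is trivial.

Let $s\in U$, $i\in A_s$, and let $j\in O_t$ be a support of $i$. Then $j\ge x_t$, and as in \eqref{ds},
\begin{equation}\label{dsi}
\delta_{st}(i)\le g_{st}(L,j)-g_{st}(0,j)\le g_{st}(L,x_t)-g_{st}(0,x_t).
\end{equation}
This proves \eqref{edge} unless both endpoints are in $U$. In that case choose $u\in\Real^{A_s}$, $v\in\Real^{A_t}$ with
\[
u_i+v_j=g_{st}(L,L)-g_{st}(0,0)-\delta_{st}(i)-\delta_{ts}(j),
\]
and put
\[
q(i,j)=u_i+v_j+f^\vp_{st}(i,j)-\min f^\vp_{st}.
\]
We check that this is a test. The messages at $i$ and $j$ cancel in $q$, so $q$ differs from $f_{st}$ by a constant. Replacing $\min f^\vp_{st}$ with $f^\vp_{st}(L,L)$ gives
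\[
q(i,j)\ge h_{st}(i,j)-h_{st}(L,L)\ge0.
\]
Clearly $u_i+v_j\le q(i,j)$, with equality if $j$ is a support of $i$. If $i$ has no support in $A_t$, then $L$ supports it. Then \eqref{dsi} and its analogue for $t$ give
\[
\delta_{st}(i)\le g_{st}(L,L)-g_{st}(0,L),\qquad
\delta_{ts}(j)\le g_{st}(0,L)-g_{st}(0,0)\quad(j\in A_t),
\]
so row $i$ is non-negative. Columns are treated symmetrically. For this test the admissibility inequality is exactly \eqref{edge}.

\emph{Necessity.} Suppose no rule is admissible. The rules form a compact convex set, so there is a finite list of tests such that every rule fails one of them. By the minimax theorem, some non-negative combination of their left sides is negative for every rule. We absorb the coefficients into the tests, and discard the tests whose matrix $(u_i+v_j)$ is non-negative. This leaves tests $(A_r,B_r,q^r,u^r,v^r)$, $r=1,\dots,n$, with
\begin{equation}\label{neg}
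\sum_A\max_{i\in A}\theta_A(i)<0,\qquad\text{where}\quad
\theta_A=\sum_{r:\,A_r=A}u^r+\sum_{r:\,B_r=A}v^r .
\end{equation}

Let $N=2n+1$. For every non-empty $A\subseteq D$ and every $k\in\mathbb{Z}_N$ create a node $s=(A,k)$ with labels $A\cup\{L\}$ and costs $f_s(i)=-\theta_A(i)$, $f_s(L)=0$. For all $r,k$ join $s=(A_r,k)$ to $t=(B_r,k+r)$. The residues $\pm1,\dots,\pm n$ are distinct and non-zero, so the graph is simple. On such an edge, omitting the index $r$, put $\alpha=-\min v$, $\beta=-\min u$ and
\begin{align*}
f_{st}(i,j)&=q(i,j), & f_{st}(i,L)&=\max\{u_i,\alpha\}, & f_{st}(L,j)&=\max\{v_j,\beta\}, & f_{st}(L,L)&=0,\\
g_{st}(0,0)&=0, & g_{st}(0,L)&=\alpha, & g_{st}(L,0)&=\beta, & g_{st}(L,L)&=0.
\end{align*}
The matrix $(u_i+v_j)$ has a negative entry, so $\alpha+\beta>0$ and $g_{st}$ is submodular. Condition \eqref{K} holds because
\[
h_{st}(L,L)=0\le h_{st}(i,L)=\max\{u_i+\min v,\,0\}\le q(i,j)=h_{st}(i,j),
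\]
and likewise for $h_{st}(L,j)$.

Add one more node with zero unary costs, the label $L$ and one untested label. Join it to all other nodes by terms $f_{st}=g_{st}$ that equal $M$ if exactly one label is $L$, and $0$ otherwise. For large $M$, a minimizer of $g$ uses $L$ everywhere or nowhere. The first option costs $0$. The second costs $-N\sum_A\max\theta_A$, which is positive by \eqref{neg}. Hence Algorithm~\ref{A2} returns $y\equiv L$.

Finally, on the edges of test $r$ take $\vp_{st}(i)=u^r_i$ and $\vp_{ts}(j)=v^r_j$. Let all other messages be zero. Then $f^\vp_s\equiv0$ and $f^\vp_{st}\ge0=f^\vp_{st}(L,L)$. On a test edge, each row $i\in A_r$ of $f^\vp_{st}$ contains a zero. Indeed, either $u_i+v_j=q(i,j)$ for some $j$, or the row of the test is non-negative, in which case $u_i\ge\alpha$ and $f^\vp_{st}(i,L)=0$. The same holds for columns, and trivially on the edges of the added node. So $\vp$ is consistent with $O_s=\Ls_s$, and $(y,L)$ is not an AC-autarky.
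\end{proof}

For a finite set $\Gamma$ of rational functions, the tests form a finite union of rational polyhedral cones. Admissibility is then a finite system of linear inequalities in $\pi$, so the criterion is decidable.

\subsection{Three Labels}
\begin{corollary}\label{C2}
If every node has at most three labels, Algorithm~\ref{A2} returns an AC-autarky for every energy.
\end{corollary}
\begin{proof}
Let $|D|=2$, let $\Gamma$ consist of all functions, and let each $\pi_A$ be uniform. In a test, every row and every column of $(u_i+v_j)$ has a non-negative entry. If there is only one row or one column, all entries are non-negative. In a $2\times2$ matrix, one of the two diagonals is non-negative, and the mean over either diagonal equals $\langle\pi_A,u\rangle+\langle\pi_B,v\rangle$.
\end{proof}

By Example~\ref{E2}, the number three cannot be increased.

\subsection{Maximality}
\begin{statement}\label{S2}
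Let $D=\{0,1,\dots,k\}$ with $k\ge2$. Let $\Gamma$ contain all locally subadditive functions on $D\times D$ and at least one other function. Then for some energy over $\Gamma$, Algorithm~\ref{A2} can return an autarky that is not an AC-autarky.
\end{statement}
\begin{proof}
Suppose $\pi$ is admissible. Let $A=\{a,i\}$ with $a<i$, and let $B=\{0,1,2\}$. Consider the following vectors, each time with $q=\max\{u+v,0\}$ entry-wise:
\[
\begin{array}{lll}
u=(0,-1), & v=(0,0,1): & \quad\pi_A(i)\le\pi_B(2),\\
u=(0,1), & v=(0,-1,-1): & \quad\pi_A(i)\ge\pi_B(1)+\pi_B(2),\\
u=(0,-1), & v=(0,1,0): & \quad\pi_A(i)\le\pi_B(1).
\end{array}
\]
In each case $q$ has a single non-zero entry, which lies in the first row or the first column. So $q$ satisfies \eqref{maxcl}, and repeating rows and columns in order extends it to a locally subadditive function on $D\times D$. Every row and column of $u+v$ contains a zero. These are therefore tests, and they give the inequalities on the right. The first two imply $\pi_B(1)=0$, and the third then gives $\pi_A(i)=0$. Thus $\pi$ selects the lower element of every two-element set.

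Let $\gamma\in\Gamma$ violate \eqref{lsa} at $a<i$, $b<j$, and let $c$ be the minimum in \eqref{lsa}. Then $\gamma(i,j)>\gamma(a,j)$, so $q=\gamma-c$ is non-negative on $\{a,i\}\times\{b,j\}$. Choose $u,v$ so that $u+v$ agrees with $q$ at $(a,j)$, $(i,b)$ and $(i,j)$. Then
\[
u_a+v_b=\gamma(a,j)+\gamma(i,b)-\gamma(i,j)-c<0\le q(a,b).
\]
This is a test, and $\pi$ fails it. The claim follows from Theorem~\ref{T2}.
\end{proof}

\section{Roof Dual}
For two labels, the roof-dual autarky dominates both of Kovtun's methods \cite{SH11}. Its multi-label version is the MQPBO method \cite{Kohli08}. We prove that it is always an AC-autarky.

\subsection{Construction}
We describe the method through a submodular energy on two copies of the variables, following \cite{Kohli08,WIC12}. Number the labels by consecutive integers. For a function $F$ on $\Ls_s\times\Ls_t$, the \emph{cell} $(k,l)$, where $k,l<L$, has the \emph{mass}
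\[
m(k,l)=F(k,l)+F(k+1,l+1)-F(k,l+1)-F(k+1,l).
\]
Masses do not change under reparametrization. For a set $S$ of cells, let $m(S)$ be the sum of their masses and $m^+(S)$ the sum of the positive ones. For two pairs of labels $P,Q$, let $[P,Q]$ be the set of cells with $P_1\le k<Q_1$ and $P_2\le l<Q_2$. If $P\le Q$, then
\begin{equation}\label{mass}
m[P,Q]=F(P)+F(Q)-F(P_1,Q_2)-F(Q_1,P_2).
\end{equation}

Using the masses $m_{st}$ of $f_{st}$, put $f^+_{st}(P)=m^+_{st}[(0,0),P]$ and $f^-_{st}=f_{st}-f^+_{st}$. Both $f^-_{st}$ and $-f^+_{st}$ are submodular. Define
\begin{align*}
G(x,x')={}&2f_0+\sum_s\big(f_s(x_s)+f_s(x'_s)\big)\\
&+\sum_{st}\big(f^-_{st}(x_{st})+f^-_{st}(x'_{st})+f^+_{st}(x_s,x'_t)+f^+_{st}(x'_s,x_t)\big).
\end{align*}
We have $G(x,x')=G(x',x)$, and $G$ is submodular when the order of labels in the second copy is reversed. By \eqref{mass},
\begin{equation}\label{Gbox}
G(x,x')=f(x)+f(x')-\sum_{st}m^+_{st}[x_{st},x'_{st}]\qquad\text{for }x\le x'.
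\end{equation}

Let $(y,y')$ be the lowest minimizer of $G$ in this order. Since $(y',y)$ is a minimizer too, $y\le y'$. We call $(y,y')$ the \emph{roof-dual autarky} and $\frac12\min G$ the \emph{roof-dual bound}. They are the strong persistency and the bound of MQPBO. Indeed, $f$ is quadratic in the binary variables $\iv{x_s>k}$, with coefficients $m_{st}(k,l)$. The roof-dual relaxation of this binary problem is half-integral, and half of \eqref{Gbox} is its objective at the midpoint of the encodings of $x$ and $x'$.

\subsection{Rectangles with a Zero on Each Side}
\begin{statement}\label{S3}
Let $F\ge0$ and put $W(P,Q)=F(P)+F(Q)-m^+[P,Q]$. Let $A=(a,b)\le A'=(a',b')$, and suppose that
\[
F(a,j)=F(i,b)=F(a',j')=F(i',b')=0
\]
for some $i,i'\in[a,a']$ and $j,j'\in[b,b']$. Then
\[
W(A,A')\le W(C,C')\qquad\text{whenever }A\le C\le C'\le A'.
\]
In particular, $W(A,A')\le0$.
\end{statement}
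\begin{proof}
The last claim is the case $C=C'=(a,j)$. Write $C=(c,d)$ and $C'=(c',d')$. It suffices to find a set of cells in $[A,A']\setminus[C,C']$ with mass at least $F(A)+F(A')-F(C)-F(C')$. Let
\[
\mathcal P=\begin{cases}\{(c,j),(i,d)\}&\text{if }i>c,\ j>d,\\ \{(i,j)\}&\text{otherwise,}\end{cases}
\qquad
\mathcal Q=\begin{cases}\{(c',j'),(i',d')\}&\text{if }i'<c',\ j'<d',\\ \{(i',j')\}&\text{otherwise,}\end{cases}
\]
and put $S=\bigcup_{P\in\mathcal P}[A,P]$ and $S'=\bigcup_{Q\in\mathcal Q}[Q,A']$. Every $P\in\mathcal P$ has $P_1\le c$ or $P_2\le d$. Every $Q\in\mathcal Q$ has $Q_1\ge c'$ or $Q_2\ge d'$. So $S$ and $S'$ avoid $[C,C']$.

If $|\mathcal P|=1$, then \eqref{mass} gives $m(S)=F(A)+F(i,j)$. If $|\mathcal P|=2$, the two rectangles intersect in $[A,C]$, and \eqref{mass} gives $m(S)=F(A)+F(c,j)+F(i,d)-F(C)$. The set $S'$ is symmetric. In all cases
\begin{equation}\label{SS}
m(S)\ge F(A)-F(C)+\sum_{P\in\mathcal P}F(P),\qquad
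m(S')\ge F(A')-F(C')+\sum_{Q\in\mathcal Q}F(Q).
\end{equation}

The set $S\cap S'$ is the union of the rectangles $[Q,P]$. Such a rectangle is non-empty only if $Q_1<P_1$ and $Q_2<P_2$. Since $C\le C'$, it is then of one of two types:
\[
\text{(I)}\ \ Q_1<P_1\le c,\ \ d'\le Q_2<P_2;\qquad\quad
\text{(II)}\ \ c'\le Q_1<P_1,\ \ Q_2<P_2\le d.
\]
By the definition of $\mathcal P$ and $\mathcal Q$, there is at most one rectangle of each type. If both types occur, the two rectangles are disjoint, and they use different points $P$ and different points $Q$. By \eqref{mass} and $F\ge0$, each has mass at most $F(P)+F(Q)$. Therefore
\[
m(S\cap S')\le\sum_{P\in\mathcal P}F(P)+\sum_{Q\in\mathcal Q}F(Q).
\]
Together with \eqref{SS}, this shows that $S\cup S'$ has the required mass.
\end{proof}

\subsection{Roof Dual at Consistent Points}
\begin{theorem}\label{T3}
For every energy and every ordering of labels, the roof-dual autarky $(y,y')$ is an AC-autarky. Moreover, for every consistent pair $(\vp,O)$, the bound $\LB(\vp)$ is at least the roof-dual bound.
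\end{theorem}
\begin{proof}
In the order that makes $G$ submodular, take first the join with the minimizer $(y,y')$ and then the meet with the minimizer $(y',y)$. This sends $(x,x')$ to $(x\vee y,\,x'\wedge y')$ and then to $(p(x),p(x'))$. Neither step increases $G$, and \eqref{strict} applies to the first. Hence
\begin{equation}\label{Gstrict}
G(p(x),p(x'))<G(x,x')\qquad\text{unless }x\ge y\text{ and }x'\le y'.
\end{equation}

By \cite[Statement 5]{SH11}, the join or meet with a minimizer of a submodular energy does not increase the cost of a relaxed labeling either. Copy $\mu$ to both copies of each node and all four copies of each edge. This relaxed labeling of $G$ costs $2\langle f,\mu\rangle$, and the two steps turn it into the copy of $p\mu$. So $(y,y')$ is an LP-autarky, as was shown in \cite{Sh14}.

Let $(\vp,O)$ be consistent, and put $x_s=\min O_s$, $x'_s=\max O_s$. Let $F_s=f^\vp_s-\min f^\vp_s$ and $F_{st}=f^\vp_{st}-\min f^\vp_{st}$. Let $W_{st}$ be the function of Statement~\ref{S3} for $F_{st}$. For $z\le z'$, formula \eqref{Gbox} becomes
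\begin{equation}\label{Gphi}
G(z,z')=2\,\LB(\vp)+\sum_s\big(F_s(z_s)+F_s(z'_s)\big)+\sum_{st}W_{st}(z_{st},z'_{st}).
\end{equation}
We have $F_s(x_s)=F_s(x'_s)=0$. The supports of $x_s,x_t,x'_s,x'_t$ provide the four zeros required by Statement~\ref{S3} for $A=x_{st}$, $A'=x'_{st}$. Hence $W_{st}(x_{st},x'_{st})\le0$ and $G(x,x')\le2\,\LB(\vp)$, which proves the claim about the bound.

Now take $z=p(x)$ and $z'=p(x')$. In every node either $z_s=z'_s$ or $x_s\le z_s<z'_s\le x'_s$. If the first alternative holds at an endpoint of $st$, then $[z_{st},z'_{st}]$ is empty and
\[
W_{st}(z_{st},z'_{st})\ge0\ge W_{st}(x_{st},x'_{st}).
\]
If the second holds at both endpoints, Statement~\ref{S3} gives $W_{st}(z_{st},z'_{st})\ge W_{st}(x_{st},x'_{st})$ as well. By \eqref{Gphi}, $G(z,z')\ge G(x,x')$. Then \eqref{Gstrict} forces $y\le x$ and $x'\le y'$.
\end{proof}

Consistency does not refer to an ordering, so a single consistent pair obeys the roof-dual constraints of all orderings at once. The methods may also be iterated.

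\begin{corollary}
Restrict an energy by any finite sequence of steps, each applied to the result of the previous ones. Each step may use the roof dual with any ordering. If the original terms are locally subadditive, or if at most three labels remain in each node, it may instead use Algorithm~\ref{A2} with any tested labels. Then the original and the final problem have the same set of values $(\LB(\vp),O)$ over consistent pairs.
\end{corollary}
\begin{proof}
Local subadditivity survives restriction. By Theorem~\ref{T3} and Corollaries~\ref{C1} and~\ref{C2}, every step uses an AC-autarky. Apply Statement~\ref{S1}(b) to each.
\end{proof}

\section{Conclusion}
By \cite{SH11,Sh14}, the one-vs-all method and MQPBO cannot improve an exact solution of the LP relaxation. We have shown that their constraints already hold at every arc consistent point. For MQPBO this is always true. For the one-vs-all method it is true for the standard interaction terms, and Theorem~\ref{T2} describes its exact range. General LP-autarkies behave differently: they preserve the LP optimum, yet they can remove suboptimal consistent points, as in Example~\ref{E1}.

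Two questions remain. The criterion of Theorem~\ref{T2} has size exponential in the number of labels, and we have no simple description of the metrics that satisfy it. Also, LP-autarkies can be recognized in polynomial time \cite{SH11}, and we do not know whether the same is true of AC-autarkies.

\end{document}
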